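# Latent trees, ancestral reconstruction, and the limits of Steel's principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent tree models describe observed variables as the leaves of a tree of hidden ones. A conjecture of Steel, proved for the simplest models, suggests a general principle: if the hidden states can be estimated from the $n$ leaves when the model is known, then the tree can be learned from $O(\log n)$ samples when it is not. We show that this principle is false. For the symmetric model on any $q\ge5$ states, there are trees with bounded edge lengths in which every hidden state can be estimated, yet learning the tree takes $n^{\Omega(1)}$ samples. We then show that a noise margin restores the principle, even with a different unknown positive, well-conditioned matrix on every edge. If the hidden states can still be estimated after noise of rate $\eta$ is added at every vertex, then $\operatorname{poly}(1/\eta)\log n$ samples and polynomial time suffice. Polynomial dependence on $1/\eta$ is necessary.

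## 1 Introduction

Latent tree models explain the dependence among observed variables by a hierarchy of hidden causes. They are the standard models of molecular evolution, and they are among the few deep generative models whose learnability can be analyzed in detail. The basic problem is to recover the tree from independent samples of its $n$ leaves. Under mild conditions, polynomially many samples suffice (Erdős et al., 1999), and counting trees shows that $\Omega(\log n)$ are necessary.

Algorithms that attain the logarithmic bound work upward from the leaves. They estimate the states of hidden vertices and treat those estimates as new observations. Steel (2001) conjectured that, for the two-state symmetric model, $O(\log n)$ samples suffice whenever the edges are short enough for such *ancestral reconstruction* to be possible. This was proved by Mossel (2004) for balanced trees and by Daskalakis et al. (2011) for general trees with discretized edge lengths.

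The conjecture is commonly read as a broader principle, namely that being able to estimate the hidden states of a known model makes an unknown tree learnable from few samples (Mossel et al., 2011). Peres and Roch (2011) describe its extension to general transition matrices as a major open problem. The difficulty lies beyond the *Kesten–Stigum bound*, where linear estimators of the hidden states fail. Nonlinear estimators can still succeed there, but they depend on parameters that a learner knows only approximately.

In this work, we show that the principle is false in general, and that it becomes true once reconstruction is required to survive a small amount of added noise.

### 1.1 Overview of results

Call a model *reconstructible* if the leaves below each vertex distinguish the possible states of that vertex with constant advantage. Our first result is that this does not make the tree easy to learn.

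**Theorem 5 (Restated).** *Consider the symmetric model on $q\ge5$ states, or a sufficiently asymmetric two-state model. There are reconstructible trees, with edge lengths bounded above and below by positive constants, whose topology cannot be learned from $n^c$ samples, for some $c>0$. This holds even if the learner knows the weighted tree up to the labeling of its leaves.*

Just beyond the Kesten–Stigum bound, the recursion governing the information about hidden states has an unstable equilibrium. We tune the edge lengths to stay on it, and give each pair of sibling leaves two slightly unequal edges. A learner with few samples cannot tell which edge is the shorter one. The resulting loss of information is tiny, but it grows geometrically up the tree until the top edges, all of constant length, become invisible.

These trees are fragile. Say that a model has *margin* $\eta$ if it remains reconstructible when each state is resampled with probability $\eta$ before being passed down. Our second result is that a constant margin suffices for learning from logarithmically many samples.

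**Theorem 6 (Restated).** *Suppose every edge carries its own unknown transition matrix, with entries and determinant bounded away from zero. If the model has margin $\eta$, then its topology can be learned in polynomial time from $\operatorname{poly}(1/\eta)\log n$ samples.*

The theorem assumes no reversibility, stationarity, balance, or discretization. Its hypothesis concerns only the model that generated the data, and it does not involve the Kesten–Stigum bound. Every reconstructible model has margin $\Omega(1/n)$, so Theorem 5 shows that the dependence on $1/\eta$ must be polynomial.

### 1.2 Related work

Within the Kesten–Stigum bound, logarithmic sample complexity is known for symmetric and reversible models (Mossel, 2004; Roch, 2010; Daskalakis et al., 2011; Mihaescu et al., 2013; Roch and Sly, 2017). For arbitrary edge matrices, the published worst-case bounds that we know of are polynomial (Erdős et al., 1999; Mossel and Roch, 2006).

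The closest work is that of Mossel et al. (2011). They went beyond the Kesten–Stigum bound for symmetric models with sufficiently many states, using an estimator that does not depend on the edge lengths. Following Mossel (2003, 2004), they also proved polynomial lower bounds for trees on which ancestral reconstruction is impossible. Our lower bound ends with the same kind of argument, but applies to trees on which reconstruction is possible at every vertex.

The second-order expansion in Section 3 is due to Sly (2011) for symmetric models and to Liu and Ning (2019) for asymmetric two-state models. Ricci-Tersenghi et al. (2019) study the resulting unstable fixed points. We extend the expansion to the difference between two observers, which can be far smaller than the error terms for either one. Our margin differs from the robust reconstruction of Janson and Mossel (2004), which adds arbitrarily heavy noise at the leaves alone.

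Our algorithm describes one subtree by its conditional law for another. Up to a rescaling of coordinates, this is the landmark embedding of Tosh et al. (2021), with every symbol serving as a landmark. We use the determinant distance of Steel (1994) in the singular-value form of Anandkumar et al. (2011), and we test for overlapping subtrees as Daskalakis et al. (2011) do. Quantized messages on known trees were studied by Jain et al. (2019).

## 2 Latent tree models

This section sets up the learning problem and defines the margin. All proofs appear in Appendix A.

### 2.1 Data distribution and notation

Let $T$ be a tree with leaf set $[n]$, $n\ge4$, whose internal vertices have degree three. A *side* is a component left by deleting an edge. A *branch at $v$* is a component of $T-v$. We root $T$ at an edge, so that each internal vertex has two children.

The states $\sigma_v\in[q]$ form a Markov random field on $T$. Write $\pi_v$ for the law of $\sigma_v$, and $M_{uv}(a,b)=\Pr(\sigma_v=b\mid\sigma_u=a)$. The model is *$\alpha$-regular* if, for all adjacent $u,v$, the entries of $M_{uv}$ and $|\det M_{uv}|$ are at least $\alpha$. In particular, $\pi_v\ge\alpha$ entrywise. The learner receives $k$ independent samples of the leaf states and must output the unrooted tree $T$.

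In an *equal-input model*, all vertices have the same law $\pi$, and an edge with parameter $\lambda\in(0,1)$ has matrix $\lambda I+(1-\lambda)\mathbf 1\pi^\top$ and length $\log(1/\lambda)$. The model is *symmetric* if $\pi$ is uniform. The Kesten–Stigum bound is $2\lambda^2=1$.

### 2.2 Channels

A *channel* is a stochastic matrix with $q$ rows. Let $\|W\|$ denote the largest $\ell_1$ norm of a row, and let $W\otimes V$ be the channel that passes one input independently through $W$ and $V$. Define
$$
\Delta(W,V):=\min_{K\text{ stochastic}}\|WK-V\|,
\qquad
\operatorname{sep}(W):=\min_{z\neq0}\frac{\|z^\top W\|_1}{\|z\|_1}.
$$
The first quantity is the deficiency of Le Cam (1964). It satisfies the triangle inequality, is subadditive under $\otimes$, and does not increase when both channels are multiplied on the left by a stochastic matrix. We write $W\succeq V$ when $\Delta(W,V)=0$. The second quantity satisfies
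$$
\operatorname{sep}(W)\ge\operatorname{sep}(V)-\Delta(W,V),
\qquad
\operatorname{sep}(M_{uv}W)\ge\frac{\alpha}{q}\operatorname{sep}(W)
\tag{1}
$$
for adjacent $u,v$, since the entries of $M_{uv}^{-1}$ are at most $1/\alpha$ in absolute value.

### 2.3 Reconstructibility and margin

Let $N_v^\eta:=(1-\eta)I+\eta\mathbf 1\pi_v^\top$. Note that $W\succeq N_v^\eta W$, because one can replace the output of $W$ by a draw from $\pi_v^\top W$ with probability $\eta$. Set $E_v^\eta:=N_v^\eta$ at a leaf. At a vertex with children $v_1,v_2$, set
$$
E_v^\eta:=N_v^\eta\left(M_{vv_1}E_{v_1}^\eta\otimes M_{vv_2}E_{v_2}^\eta\right).
$$
Thus $E_v^0$ is the channel from $\sigma_v$ to the leaves below $v$.

The model is *$(\beta,\eta)$-reconstructible* if $\operatorname{sep}(E_v^\eta)\ge\beta$ for every $v$, and we call $\eta$ the margin. With $\eta=0$, this says that the leaves distinguish any two mixtures of states at $v$. For two-state and symmetric models it is equivalent, up to the value of $\beta$, to the usual requirement that they distinguish some pair of states.

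Since $\|E_v^\eta-E_v^0\|\le4n\eta$, a $(\beta,0)$-reconstructible model is also $(\beta/2,\beta/(8n))$-reconstructible.

## 3 Reconstructible trees that are hard to learn

Throughout this section we use an equal-input model, and constants depend only on $\pi$. We assume either that $q\ge5$ and $\pi$ is uniform, or that $q=2$ and $0<\pi_1\pi_2<1/6$. Put $d=q-1$ and
$$
\kappa:=\frac1{d^2}\left(\sum_a\frac{(1-\pi_a)^2}{\pi_a}-3d\right).
$$
This equals $(q-4)/(q-1)$ in the first case and $1/(\pi_1\pi_2)-6$ in the second, so $\kappa>0$.

### 3.1 Signals

Write $\langle u,v\rangle=\sum_a\pi_au_av_a$ and $|u|^2=\langle u,u\rangle$. The *signal* of an observation $Y$ about $\sigma\sim\pi$ is the vector $U$ with
$$
U_a:=\Pr(\sigma=a\mid Y)/\pi_a-1 .
$$
It has mean zero and is orthogonal to $\mathbf1$. All of our signals are *isotropic*, meaning that their covariance on $\mathbf1^\perp$ is a multiple of the identity. This is automatic for $q=2$, and follows from invariance under permutations of the states in the symmetric case.

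**Lemma 1.** *A channel $W$ with isotropic signal $U$ has $\operatorname{sep}(W)\ge(\min_a\pi_a)\,\mathbb E|U|^2/d$.*

Moving up an edge multiplies a signal by $\lambda$. Two conditionally independent observations with signals $u,v$ have joint probability $1+\langle u,v\rangle$ times the product of their probabilities. Their joint signal is
$$
\frac{u+v+uv-\langle u,v\rangle\mathbf1}{1+\langle u,v\rangle},
\tag{2}
$$
where $uv$ is the entrywise product.

We will compare two observers. Let $U$ be the signal of an observation and $U'$ the signal of a function of that observation. Define
$$
\chi=\mathbb E|U|^2,\quad \chi'=\mathbb E|U'|^2,\quad \mu=\mathbb E|U|^4,\quad
D=\chi-\chi',\quad F=\mu-\mathbb E|U'|^4 .
$$
A subscript $+$ denotes the same quantity one level higher, at a vertex joined to two such children by edges with parameter $\lambda$.

**Lemma 2.** *There is a constant $C$ such that, whenever $\lambda\in[2/3,3/4]$, $\varepsilon>0$ and $\mu\le\varepsilon^2\chi$,*
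$$
\begin{aligned}
\left|\chi_+-\chi(2\lambda^2+\kappa\lambda^4\chi)\right|&\le C\varepsilon\chi^2,
&\mu_+&\le\tfrac23\mu+C\chi^2,\\
\chi'_+&\le\chi'(2\lambda^2+\kappa\lambda^4\chi'+C\varepsilon\chi),
\qquad&F_+&\le\tfrac23F+C\chi D .
\end{aligned}
$$
*If also $F\le\varepsilon^2D$, then $D_+\ge D\left(2\lambda^2+\kappa\lambda^4(\chi+\chi')-C\varepsilon\chi\right)$.*

The error in the last bound is proportional to $D$, however small $D$ is. From now on, fix $\varepsilon=\kappa/(48C)$.

### 3.2 The construction

Take a complete binary tree of height $H$, with $n=2^H$ leaves. Let $\ell$ be a small constant and let $0<\xi\le\ell/2$. In each *cherry*, or pair of sibling leaves, the two edges have parameters $\ell+S\xi$ and $\ell-S\xi$, where $S$ is an independent uniform sign. All edges between heights $j\ge1$ and $j+1$ have a common parameter $\lambda_j$. The two top edges together form the root edge.

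To account for what a learner can find out about the signs, we attach side information to each cherry. It consists of $k$ independent draws of the two leaves for each possible state of their parent.

The *uninformed* observer at a vertex sees one sample of the leaves below it, together with their side information. The *informed* observer also sees the signs. Let $\chi_j,\chi_j',\mu_j,D_j,F_j$ be the quantities above at height $j$, with $U$ the informed signal and $U'$ the uninformed one. Flipping a sign only exchanges two leaves, so $U$ has the same law for every fixed choice of signs.

**Lemma 3.** *If $\ell$ is small enough, then $\ell^2\le\chi_1\le O(\ell^2)$, $\mu_1\le\varepsilon^2\chi_1$ and $F_1\le\varepsilon^2D_1$. If $k\xi^2$ is also below a small constant, then $D_1\ge\xi^2/2$.*

We can now hold the informed observer's information constant while the other observer loses everything.

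**Lemma 4.** *Under the conditions of Lemma 3, there are $\lambda_j\in[2/3,3/4]$, not depending on $k$, such that for all $j\ge1$,*
$$
\chi_j=\chi_1
\qquad\text{and}\qquad
\chi_j'\le(1-\nu)^{j-j_0},
$$
*where $\nu:=\kappa\ell^2/24$ and $j_0:=1+(2/\nu)\log(2/\xi^2)$.*

A learner with $k$ samples knows no more about any one of them than the uninformed observer does. This gives the lower bound.

**Theorem 5.** *For each $\pi$ as above, there are constants $f,g,\beta,c>0$ with the following property. For every large $n=2^H$, there is a $(\beta,0)$-reconstructible equal-input model on $n$ leaves, with edge lengths in $[f,g]$, such that if its leaves are labeled uniformly at random, then any algorithm given the unlabeled model and $k\le n^c$ samples recovers the labeled topology with probability $o(1)$.*

## 4 Learning with a margin

We now return to general $\alpha$-regular models. Constants in this section and the next depend only on $q$ and $\alpha$. The algorithm has a resolution $\zeta$ and a threshold $\tau$, both fixed in Section 5. Let $J=\lceil2q/\zeta\rceil^q$, $\mathcal A=[J]^2\cup[q]\cup\{\bot\}$, and $A=|\mathcal A|$.

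### 4.1 Clusters and their representations

A *cluster* is a leaf, or a pair $(a,b)$ of clusters with disjoint leaf sets, ordered by smallest leaf. Its *subclusters* are itself and its descendants. Each cluster $u$ carries a sequence $Z_u\in\mathcal A^k$ with one symbol per sample. A leaf carries its observed states.

To form $Z_{(a,b)}$, we compress each child using the other. Embed each symbol $z$ occurring in $Z_a$ as the empirical conditional law
$$
\varphi(z):=\widehat{\Pr}(Z_b=\cdot\mid Z_a=z).
$$
Call $z$ *frequent* if its empirical probability is at least $\zeta/A$. Scan the frequent symbols in a fixed order. Make $z$ a *center* if fewer than $J$ centers exist and $\|\varphi(z)-\varphi(z^*)\|_1>\zeta$ for every earlier center $z^*$. Map each occurring symbol to the index of its nearest center, taking the first in case of ties, and map all other symbols to $1$.

Compress $Z_b$ symmetrically and pair the two results. Finally, apply a random *mask*, which replaces each coordinate by $\bot$ independently with probability $\zeta$.

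### 4.2 The algorithm

Let $\rho(a,b)$ be the product of the $q$ largest singular values of the empirical joint probability matrix of $Z_a$ and $Z_b$. Put
$$
\Gamma(a,b;c,d):=\rho(a,b)\rho(c,d)-\rho(a,c)\rho(b,d).
$$
A pair $(u,u')$ with disjoint leaf sets is *accepted* if it passes three tests.

1. $\rho(u,u')\ge\tau$.
2. $|\Gamma(a_1,b_1;b_2,a_2)|<\alpha\tau^2/2$ for all subclusters $(a_1,a_2)$ of $u$ and $(b_1,b_2)$ of $u'$.
3. $\Gamma(a,b;c,u')\ge\alpha\tau^2/2$ whenever $u$ has children $w,c$ and $w$ has children $a,b$, in any order. The same holds with $u$ and $u'$ exchanged.

The *tag* of a leaf is that leaf, and the tag of $(a,b)$ consists of the smallest leaf of $a$ and the smallest leaf of $b$. The *key* of $(a,b)$ is the pair of tags of $a$ and $b$. There are at most $n^4$ keys.

The algorithm starts with the pool of all leaves and runs for $n$ rounds. Each new pool contains the leaves and, for each key, one accepted pair from the previous pool with that key, if there is any. It keeps the pair with the most leaves, breaking ties lexicographically, and uses an independent mask for each round and key. At the end it outputs a cluster containing all $n$ leaves, with its root suppressed.

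**Theorem 6.** *For all $q,\alpha$ there is a constant $C'$ such that the following holds for all $\beta,\eta,\delta\in(0,1/2]$. With $\zeta,\tau$ chosen as functions of $q,\alpha,\beta,\eta$, the algorithm recovers the topology of any $\alpha$-regular, $(\beta,\eta)$-reconstructible model with probability at least $1-\delta$, provided that*
$$
k\ge(\beta\eta)^{-C'}\log(n/\delta).
$$
*Its running time is polynomial in $n$ and $k$.*

### 4.3 Symmetric model

As an example, consider the symmetric model. Let $g_{\mathrm{ML}}$ be the supremum of the lengths $g'$ for which $\mathbb E|U|^2$ at the root stays bounded away from zero on complete binary trees with all edges of length $g'$.

**Proposition 7.** *For $g<g_{\mathrm{ML}}$, there are $\beta,\eta>0$ such that every symmetric model with edge lengths at most $g$ is $(\beta,\eta)$-reconstructible.*

So a margin is automatic in the setting of Mossel et al. (2011), where every edge is strictly below the threshold. The trees of Theorem 5 fall outside that setting because their leaf edges are long.

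## 5 Error analysis

Two things could go wrong in the algorithm. It chooses among exponentially many clusters using the same few samples, so it could overfit. It also loses information at every level, and Section 3 shows that small losses can grow.

### 5.1 Reusing the samples

The *span* of a cluster is the smallest subtree of $T$ containing its leaves. The *bridge* between two disjoint spans is the path joining them. A pair $(u,u')$ is *proper* if the spans of $u,u'$ are disjoint and, for each of the two that is not a leaf, their bridge ends at an interior vertex of the bridge between its children.

We analyze an *ideal run*, which additionally rejects every improper pair. Each of its clusters, with its root suppressed, has the topology that $T$ induces on its leaves.

Let $W_v(u)$ be the empirical conditional law of $Z_u$ given $\sigma_v$, and define $W_v(u,u')$ likewise for $(Z_u,Z_{u'})$. Say that $v$ *separates* $u,u'$ if their leaves lie in disjoint sides $B,B'$ and every path from $B$ to $B'$ contains $v$.

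**Lemma 8.** *Let $\epsilon$ be sufficiently small, and let $k$ be at least a large constant times $A^5\zeta^{-1}\epsilon^{-2}\log(1/\epsilon)\log(nJ/\delta)$. With probability at least $1-\delta$, the following hold for all clusters $u,u'$ of the ideal run.*

*(a) If $v$ separates $u,u'$, then $\|W_v(u,u')-W_v(u)\otimes W_v(u')\|=O(\epsilon)$.*

*(b) If the leaves of $u$ lie on $v$'s side of the first edge of the path from $v$ to $w$, then $\|W_w(u)-M_{wv}W_v(u)\|=O(\epsilon)$.*

*(c) The empirical law of each $\sigma_v$ is within $O(\epsilon)$ of $\pi_v$, and each mask erases at most $2\zeta k$ coordinates.*

**Lemma 9.** *If $\epsilon/\tau^2$ is sufficiently small, then on the event of Lemma 8 the actual run equals the ideal run.*

### 5.2 Propagation of errors

Write $E_v=E_v^\eta$, and let $\mathcal S$ be the set of descendants exactly $L$ levels below an internal vertex $v$. Given channels $V=(V_s)_{s\in\mathcal S}$, let $\Lambda_v(V)$ be the channel that generates these $L$ levels from $\sigma_v$, passes each $\sigma_s$ independently through $V_s$, and also reveals all leaves of smaller depth. The next lemma says that a margin squares the error every $L$ levels.

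**Lemma 10.** *There are $L\ge1$ and $K$, with $2^L\le K\le(\beta\eta)^{-O(1)}$, such that the following holds in every $\alpha$-regular, $(\beta,\eta)$-reconstructible model. If $\|V_s-E_s\|\le\gamma\le2^{-L}$ for all $s\in\mathcal S$, then*
$$
\Delta(\Lambda_v(V),E_v)\le K\gamma^2 .
$$

For a sufficiently small constant $c_0$, we set
$$
\gamma=\min\left\{\frac\beta2,\frac1{2K}\right\},\quad
\zeta=\frac{c_0\beta\gamma}{2^L},\quad
\tau=\frac{\alpha^3}{2}\left(\frac{\alpha\beta^2}{4A}\right)^{q},\quad
\epsilon=c_0\min\left\{\tau^2,\frac{\zeta^2}{A}\right\}.
\tag{3}
$$
All four are at least $(\beta\eta)^{O(1)}$. Call a cluster *complete at $v$* if it equals the rooted subtree of $T$ below $v$.

**Lemma 11.** *On the event of Lemma 8, every cluster $u$ of the ideal run that is complete at $v$ satisfies $\Delta(W_v(u),E_v)\le\gamma$.*

Lemmas 9 and 11 together yield Theorem 6. We have not optimized the exponents, and the one in Theorem 5 is small. The best power of $1/\eta$ remains open, as does the case in which the leaves distinguish only some of the hidden states.

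## A Omitted proofs

### A.1 Proof of Lemma 1

Let $\chi=\mathbb E|U|^2\le d$. For $z\in\mathbb R^q$, put $X=\sum_az_a(1+U_a)$. Then $\|z^\top W\|_1=\mathbb E|X|$ and $|X|\le\|z\|_1/\min_a\pi_a$. By isotropy and Cauchy–Schwarz,
$$
\mathbb EX^2=\Big(1-\frac\chi d\Big)\Big(\sum_az_a\Big)^2+\frac\chi d\sum_a\frac{z_a^2}{\pi_a}\ \ge\ \frac\chi d\|z\|_1^2 .
$$
The claim follows from $\mathbb E|X|\ge\mathbb EX^2/\max|X|$. ∎

### A.2 Proof of Lemma 2

For $p\in\{2,4\}$, let
$$
\psi_p(u,v)=\frac{|u+v+uv-\langle u,v\rangle\mathbf1|^p}{(1+\langle u,v\rangle)^{p-1}} .
$$
By (2), the $p$-th moment at the next level is $\mathbb E\psi_p(\lambda U_1,\lambda U_2)$, where $U_1,U_2$ are independent copies of $U$. Signals lie in the compact convex set $\{u\perp\mathbf1:u\ge-\mathbf1\}$, on which $\langle u,v\rangle\ge-1$. After scaling by $\lambda\le3/4$, the denominator is bounded below, so the derivatives of $\psi_p$ of order at most five are $O(1)$.

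Apply Taylor's formula in each variable. This writes $\psi_p(u,v)$ as $|u|^p+|v|^p$, plus terms linear in $u$ or in $v$, plus
$$
R_p(u,v)=\int_0^1\!\!\int_0^1(1-s)(1-t)\,\nabla_u^2\nabla_v^2\psi_p(su,tv)[u,u,v,v]\,ds\,dt .
$$
The linear terms have expectation zero. The part of $\psi_2$ of degree two in each variable is
$$
B(u,v)=|uv-\langle u,v\rangle\mathbf 1|^2-2\langle u,v\rangle^2=|uv|^2-3\langle u,v\rangle^2 .
$$
Isotropy gives $\mathbb EU_a^2=(\chi/d)(1/\pi_a-1)$ and $\mathbb E\langle U_1,U_2\rangle^2=\chi^2/d$, so $\mathbb EB(U_1,U_2)=\kappa\chi^2$. With $R=R_2-B$, we obtain
$$
\chi_+=2\lambda^2\chi+\kappa\lambda^4\chi^2+\mathbb ER(\lambda U_1,\lambda U_2),
\qquad
\mu_+=2\lambda^4\mu+\mathbb ER_4(\lambda U_1,\lambda U_2),
\tag{4}
$$
and the same identities hold for $U'$.

The Hessian $\nabla_u^2R_p$ is the remainder of the first-order expansion of $\nabla_u^2\psi_p$ in $v$. Hence
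$$
\begin{aligned}
|R_4|&=O(|u|^2|v|^2),&\|\nabla_u^2R_4\|_{\mathrm{op}}&=O(|v|^2),\\
|R|&=O\big(|u|^2|v|^2(|u|+|v|)\big),\qquad&\|\nabla_u^2R\|_{\mathrm{op}}&=O\big(|v|^2(|u|+|v|)\big).
\end{aligned}
$$
Since $U'$ is a conditional expectation of $U$, we have $\mathbb E|U'|^3\le\mathbb E|U|^3\le\sqrt{\chi\mu}\le\varepsilon\chi$. Together with $2\lambda^4<2/3$, this proves the bounds on $\chi_+$, $\chi'_+$ and $\mu_+$.

For the differences, suppose $\|\nabla^2\phi(u)\|_{\mathrm{op}}\le a+b|u|^2$. Then both functions $a|u|^2+b|u|^4\pm\phi(u)$ are convex, and Jensen's inequality gives
$$
|\mathbb E\phi(U)-\mathbb E\phi(U')|\le aD+bF .
\tag{5}
$$
Subtract the primed version of (4) from (4), replacing one argument of each remainder at a time. The remainders are symmetric in their arguments, so each replacement has the form (5). For $R_4$ we may take $a=O(\chi)$ and $b=0$, which gives the bound on $F_+$. For $R$, the Hessian averaged over the other argument has norm
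$$
O(\chi|u|+\varepsilon\chi)=O(\varepsilon\chi+\chi|u|^2/\varepsilon).
$$
The error is therefore $O(\varepsilon\chi D+\chi F/\varepsilon)=O(\varepsilon\chi D)$. Since $\chi^2-\chi'^2=(\chi+\chi')D$, the bound on $D_+$ follows. ∎

### A.3 Proof of Lemma 3

Let $e_a=\mathbf1_a/\pi_a-\mathbf1$ be the signal of an exactly observed state $a$. Then $\sum_a\pi_ae_a=0$, $\sum_a\pi_a|e_a|^2=d$, and $\langle e_a,e_b\rangle=-1$ for $a\ne b$. Given the sign $S$ and the leaves $Y=(a,b)$, the informed signal $u_S(Y)$ is (2) evaluated at $(\ell+S\xi)e_a$ and $(\ell-S\xi)e_b$.

It follows that $|U|$ and $|U'|$ are $O(\ell)$, so $\chi_1=O(\ell^2)$. The better leaf alone gives $\chi_1\ge\ell^2d$. For small $\ell$, both signals lie in the ball $|u|\le\varepsilon/3$, so $\mu_1\le\varepsilon^2\chi_1$. On this ball $\varepsilon^2|u|^2-|u|^4$ is convex, so $F_1\le\varepsilon^2D_1$.

The probability of $Y=(a,b)$ is $\pi_a\pi_b(1+(\ell^2-\xi^2)\langle e_a,e_b\rangle)$, which does not depend on $S$. Thus $Y$ is independent of $(S,\Xi)$, where $\Xi$ is the side information, and
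$$
D_1=\mathbb E|U-U'|^2
=\mathbb E\big[\Pr(S=1\mid\Xi)\Pr(S=-1\mid\Xi)\big]\cdot\mathbb E|u_1(Y)-u_{-1}(Y)|^2 .
$$
By (2), the second factor equals $8d\xi^2/(1-\ell^2+\xi^2)\ge8\xi^2$.

Each of the $qk$ draws in $\Xi$ has probabilities that are bounded below and change by $O(\xi)$ with the sign. The two laws of $\Xi$ therefore have Hellinger affinity $1-O(k\xi^2)\ge1/2$. This affinity equals $2\,\mathbb E\sqrt{\Pr(S=1\mid\Xi)\Pr(S=-1\mid\Xi)}$, so the first factor is at least $1/16$. ∎

### A.4 Proof of Lemma 4

Write $\chi=\chi_1$. Take $\ell$ small enough that $\chi\le1$, $C\chi\le\varepsilon^2/3$ and $(\kappa+C\varepsilon)\chi<1/9$.

Suppose that $\chi_j=\chi$ and $\mu_j\le\varepsilon^2\chi$. By Lemma 2, $\chi_{j+1}<\chi$ at $\lambda_j=2/3$ and $\chi_{j+1}>\chi$ at $\lambda_j=3/4$. By continuity, some $\lambda_j$ gives equality. Also $\mu_{j+1}\le\frac23\varepsilon^2\chi+C\chi^2\le\varepsilon^2\chi$. This defines all the $\lambda_j$ in terms of the informed observer alone.

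Our choice ensures $|2\lambda_j^2+\kappa\lambda_j^4\chi-1|\le C\varepsilon\chi$. Substitute this into Lemma 2, and use $\lambda_j^4>1/6$ and $2C\varepsilon=\kappa/24$, to get
$$
D_{j+1}\ge D_j\Big(1+\frac{\kappa\chi_j'}6-\frac{\kappa\chi}{24}\Big),
\qquad
\chi'_{j+1}\le\chi_j'\Big(1-\frac{\kappa D_j}6+\frac{\kappa\chi}{24}\Big).
$$
The first inequality requires $F_j\le\varepsilon^2D_j$, which holds at $j=1$.

As long as $\chi_j'\ge\chi/2$, we get $D_{j+1}\ge(1+\nu)D_j$. The requirement persists, since
$$
F_{j+1}\le(\tfrac23\varepsilon^2+C\chi)D_j\le\varepsilon^2D_{j+1}.
$$
Because $D_1\ge\xi^2/2$ and $D_j\le1$, there is a level $j\le j_0$ with $\chi_j'<\chi/2$. From that level on, $D_j>\chi/2$, and the second inequality gives $\chi'_{j+1}\le(1-\nu)\chi_j'$. ∎

### A.5 Proof of Theorem 5

Take $\xi=(\ell/2)e^{-\nu H/8}$ and $k\le e^{\nu H/5}=n^c$. Then $k\xi^2\to0$, so Lemma 4 applies for large $H$, with $j_0=H/2+O(1)$. All edge parameters lie in $[\ell/2,3/4]$. Since $\chi_j\ge\ell^2$, Lemma 1 shows that the model is $(\beta,0)$-reconstructible for a constant $\beta$.

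Let $h=H-\lceil\log_2H\rceil$. Call the $m=2^{H-h}$ subtrees of height $h$ *blocks*, so that $H\le m\le2H$. For one block, let $\sigma^i$ be its root state and $Y^i$ its leaves in sample $i$. The signs are random and shared by all samples. As the $\sigma^i$ are independent, the chain rule gives
$$
I(\sigma^{1:k};Y^{1:k})=\sum_{i=1}^kI(\sigma^i;Y^{1:k},\sigma^{1:i-1}).
$$
All samples other than the $i$-th can be simulated from the side information. To do so, generate their internal states afresh, and at each cherry take an unused draw for the parent's state. By data processing, each summand is at most the mutual information between the root and the uninformed observation. Mutual information is at most the second moment of the signal, so
$$
I(\sigma^{1:k};Y^{1:k})\le k\chi_h' .
$$

Now fix the labels inside each block, and choose uniformly among $m-1$ arrangements of the blocks that give the first block different siblings. These have distinct topologies. For each arrangement, let $P$ be the law of the data averaged over the signs. Let $Q$ be the product of the blocks' marginal laws, which does not depend on the arrangement.

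The blocks are independent given their root sequences, so convexity of relative entropy gives $\operatorname{KL}(P\|Q)\le mk\chi_h'$. By Pinsker's inequality, any algorithm succeeds with probability at most
$$
\frac1{m-1}+\sqrt{mk\chi_h'/2}.
$$
This is $o(1)$, because $\chi_h'\le e^{-\nu H/2+O(\log H)}$.

Finally, flipping signs and rearranging blocks are both relabelings of one weighted tree. A uniform labeling is such a relabeling followed by an independent uniform permutation, and revealing that permutation can only help the learner. ∎

### A.6 Proof of Proposition 7

Choose $g'>g$ with the property in the definition of $g_{\mathrm{ML}}$, and let $\eta=\min\{1/2,1-e^{g-g'}\}$. An edge followed by the noise at its lower endpoint acts as an edge of length at most $g'$. Lengthening an edge, or replacing a leaf by a subtree, can only lower a channel in the order $\succeq$. Hence $E_v^\eta\succeq N_v^\eta W$, where $W$ is the channel of a complete binary tree with all lengths $g'$. The signal of $N_v^\eta W$ has second moment bounded below, so Lemma 1 and (1) finish the proof. ∎

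### A.7 Proof of Lemma 8

*Locality.* Let $(a,b)$ be a cluster whose non-leaf subclusters are all proper. Let $B_a$ be the side containing $a$ of the bridge edge nearest $a$, and define $B_b$ likewise. These sets are disjoint, and we call $B_a\cup B_b$ the *territory* of $(a,b)$. A leaf is its own territory. By properness, the territory of $a$ lies in $B_a$, and that of $b$ lies in $B_b$.

The key determines the territory. Indeed, the bridge ends at $a$ itself if $a$ is a leaf. Otherwise it ends at the median in $T$ of the two leaves in the tag of $a$ and any leaf in the tag of $b$.

Call a pair (round, key) a *label*. Draw all masks in advance, and regard the mask of a label as part of the data at the smallest leaf in its key. We claim that the existence, subclusters and sequences of the ideal cluster with a given label are functions of the data in its territory. This follows by induction on the round, since every proper candidate with that key has children whose territories lie inside this territory, and its tests involve only its own subclusters.

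These functions are also *equivariant*: permuting the samples and masks together permutes the resulting sequences in the same way. This is because all decisions depend only on empirical laws.

*Truncation.* Fix a side $B$ and a cluster $u$ with leaves in $B$. Call a subcluster of $u$ *exposed* if its territory is not contained in $B$. Both parts of such a territory are connected and meet $B$, so one of them contains the unique vertex outside $B$ that is adjacent to $B$. Siblings have disjoint territories, so the exposed subclusters form a single chain descending from $u$. The chain may be empty, and it contains no leaf.

Let $L'=\lceil\zeta^{-1}\log(1/\epsilon)\rceil$. If the chain has a member at depth $L'$, replace that member's sequence by all $\bot$. Recompute upward with the same compression maps and masks, and call the result $\tilde Z_u$. Otherwise let $\tilde Z_u=Z_u$.

The two sequences differ only at coordinates that survive all of the first $L'$ masks in the chain. For any fixed $L'$ distinct labels, a coordinate survives with probability at most $\epsilon$. By Hoeffding's inequality and a union bound over $n^{5L'}$ tuples of labels, with probability at least $1-\delta/3$ every $\tilde Z_u$ differs from $Z_u$ in at most $2\epsilon k$ coordinates.

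The sequence $\tilde Z_u$ is assembled from $O(L')$ pieces. Each piece is a cluster with territory in $B$, a mask belonging to a leaf of $B$, or a map $\mathcal A\to[J]$. Specify the clusters and masks by their labels or leaves, and give an absent cluster the all-$\bot$ sequence. Then $\tilde Z_u$ belongs to a fixed family $\mathcal F_B$ of equivariant functions of the data in $B$, with
$$
\log|\mathcal F_B|=O(L'A\log(nJ)).
$$

*Concentration.* Fix $X\in\mathcal F_B$. Let $X'$ be any sequence that is conditionally independent of the data in $B$ given the state sequence at $v$. Given that state sequence and $X'$, equivariance makes the law of $X$ invariant under all permutations preserving the states at $v$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) then gives
$$
\left|\widehat{\Pr}(\sigma_v=a,X=x,X'=x')-\widehat{\Pr}(X=x\mid\sigma_v=a)\,\widehat{\Pr}(\sigma_v=a,X'=x')\right|\le\epsilon/A^2,
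$$
except with probability $2\exp(-2k\epsilon^2/A^4)$.

Use $X'\in\mathcal F_{B'}$ for (a), and the state sequence at $w$ for (b). For the stated $k$, a union bound over all sides, vertices, family members and symbols costs at most $\delta/3$. With a further $\delta/3$, (c) holds and the empirical law of every pair $(\sigma_v,\sigma_w)$ is accurate to within $O(\epsilon)$.

Sum over symbols and divide by the state frequencies, which are at least $\alpha/2$. This proves (a) and (b) for the truncated sequences. Undoing the truncation adds $O(\epsilon)$. ∎

### A.8 Proof of Lemma 9

Let $h_v(u)\le1$ be the product of the singular values of $\operatorname{diag}(\pi_v)^{1/2}W_v(u)$. Let $\theta_{vw}=|\det M_{vw}\det M_{wv}|^{1/2}$, which is multiplicative along paths. On an edge, $\alpha\le\theta_{vw}\le1-\alpha$, because the nontrivial eigenvalues of an edge matrix have modulus at most $1-q\alpha$.

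For $q\times A$ matrices $X,Y$, the product of the $q$ largest singular values of $X^\top Y$ is the product of all singular values of $X$ and of $Y$. Singular values are Lipschitz in the matrix, so in the situations of Lemma 8(a) and (b), respectively,
$$
\rho(u,u')=h_v(u)h_v(u')+O(\epsilon),
\qquad
h_w(u)=\theta_{vw}h_v(u)+O(\epsilon).
\tag{6}
$$
We record two consequences.

**(Z)** If $a,d$ lie in one branch at $v$, and each of $b,c$ lies in a branch other than that one, then $\Gamma(a,b;c,d)=O(\epsilon)$.

**(Q)** Suppose $v\ne w$, the clusters $a,b$ lie in the two branches at $v$ away from $w$, and $c,d$ lie in the two branches at $w$ away from $v$. Put $P=h_v(a)h_v(b)h_w(c)h_w(d)$. Then $\rho(a,b)\rho(c,d)=P+O(\epsilon)$, while the products for the other two pairings are $\theta_{vw}^2P+O(\epsilon)$. So if any of the three products is at least $\tau^2$, then $\Gamma(a,b;c,d)\ge\alpha\tau^2-O(\epsilon)$.

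By induction on the round, it suffices to show that every improper pair $(u,u')$ from an ideal pool fails a test.

Suppose first that the spans intersect. Choose subclusters $a$ of $u$ and $b$ of $u'$ with intersecting spans and as few leaves in total as possible. Neither is a leaf, so write $a=(a_1,a_2)$ and $b=(b_1,b_2)$. By minimality, the spans of the children of each avoid the span of the other. The two bridges therefore meet only in their interiors.

Since degrees are at most three, the bridges share a path with at least one edge, and they diverge at both ends of it. After possibly exchanging $b_1$ and $b_2$, (Q) applies with $a_1,b_1$ at one end and $b_2,a_2$ at the other. Both $a$ and $b$ passed test 1, so $\rho(a_1,a_2)\rho(b_1,b_2)\ge\tau^2$. Hence test 2 fails.

Suppose instead that the spans are disjoint. Up to exchanging $u$ and $u'$, their bridge ends in the span of a child $w$ of $u$. Let $c$ be the other child, and let $v$ be the endpoint at $w$ of the bridge between $w$ and $c$. All edges at $v$ belong to the span of $u$, so $u'$ cannot attach at $v$. In particular, $w$ is not a leaf.

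The three branches at $v$ contain $c$ and the two children of $w$. The cluster $u'$ lies in the branch of one of these children, say $a$; call the other $b$. By (Z), $\Gamma(a,b;c,u')=O(\epsilon)$, and test 3 fails. ∎

### A.9 Proof of Lemma 10

Put $h=\eta/3$, $r=h\beta/2$, and $N_t=N_v^t$. Let $G=\Lambda_v((E_s)_s)$ and $\tilde G=\Lambda_v(V)$. Adding noise at the intermediate vertices only lowers a channel, so $N_tG\succeq N_\eta G\succeq E_v$ for $t\le\eta$. Thus $\operatorname{sep}(N_tG)\ge\beta$, and it suffices to bound $\Delta(\tilde G,N_\eta G)$.

*Choice of $L$.* For an output $y$, let $G_y$ be the corresponding column of $G$. Put $p_y=\pi_v^\top G_y>0$ and $\bar G_y=G_y/p_y$. Suppose that $y,y'$ differ only in the output $y_s$ at one $s\in\mathcal S$. Then $G_y$ and $G_{y'}$ arise from two columns of $E_s$ by the same $L$ steps. Each step multiplies by an edge matrix and then entrywise by a positive vector.

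Consider Hilbert's metric $\log\max_{a,b}x_ax'_b/(x_bx'_a)$. Entrywise multiplication is an isometry for it. A matrix with entries in $[\alpha,1]$ has image of diameter at most $2\log(1/\alpha)$, and contracts the metric by a factor $(1-\alpha)/(1+\alpha)$ (Birkhoff, 1957). Since $\pi_v^\top\bar G_y=1$ and $\bar G_y\le1/\alpha$, some $L=O(\log(1/r))$ ensures
$$
\|\bar G_y-\bar G_{y'}\|_\infty\le r .
\tag{7}
$$

*Duality.* For a function $f(x)=\max_jg_j^\top x$, write $f[W]$ for the sum of $f$ over the columns of $W$. Such an $f$ is sublinear, so $W\succeq W'$ implies $f[W]\ge f[W']$. The minimax theorem, applied to the entrywise $\ell_1$ norm, gives
$$
\Delta(W,W')\le\max_{g_j\in[-1,1]^q}\Big(\sum_jg_j^\top W'_j-f[W]\Big)\le\max_f\,(f[W']-f[W]).
$$
The columns of a channel sum to $\mathbf1$, so subtracting a linear function from $f$ leaves this difference unchanged. Subtracting the $g_j$ that is maximal at $\mathbf1$, we may assume that $f\ge0$, $f(\mathbf1)=0$ and $g_j\in[-2,2]^q$.

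Fix such an $f$ and let $\Phi(t)=f[N_tG]$. We must bound $\Phi(\eta)-f[\tilde G]$. We have $\Phi(0)\le2q$, and sublinearity gives
$$
\Phi(\eta)\le\frac{1-\eta}{1-t}\,\Phi(t)\le(1-h)\Phi(t)\qquad\text{for }t\le2h .
\tag{8}
$$

*A gradient bound.* Fix $t\in\{h,2h\}$, and let $g_y$ attain the maximum defining $f(N_tG_y)$. We claim that, for $y,y'$ as in (7),
$$
r\|g_y\|_1\le f(N_{t-h}\bar G_{y'})+\Phi(t-h).
\tag{9}
$$
Since $f\ge0$, the left side is at most $f(N_t\bar G_y+r\operatorname{sign}g_y)$. By (7), this equals $f(N_t\bar G_{y'}+x)$ for some $x$ with $\|x\|_\infty\le2r$. Now
$$
N_t\bar G_{y'}=(1-b)N_{t-h}\bar G_{y'}+b\mathbf1,\qquad b=\frac{h}{1-t+h}\ge h,
$$
so the last value of $f$ is at most $f(N_{t-h}\bar G_{y'})+f(h\mathbf1+x)$.

The dual form of $\operatorname{sep}(N_{t-h}G)\ge\beta$ provides a vector $w$ with $x=N_{t-h}Gw$ and $\|w\|_\infty\le2r/\beta=h$. Hence $h\mathbf1+x$ is a combination of the columns of $N_{t-h}G$ with coefficients in $[0,2h]\subseteq[0,1]$. This gives $f(h\mathbf1+x)\le\Phi(t-h)$, which proves (9).

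*Expansion.* The map $\Lambda_v$ is multilinear, so
$$
\tilde G=G+\sum_{s\in\mathcal S}R^s+R',
$$
where $R^s$ is obtained from $G$ by replacing $E_s$ with $V_s-E_s$, and $\|R'\|\le(2^L\gamma)^2$. With all outputs except $y_s$ fixed, $\sum_{y_s}|R^s_y(a)|\le\gamma\sum_{y_s}G_y(a)$ for each state $a$. Therefore
$$
\sum_{y_s}\|R_y^s\|_\infty\le\frac\gamma\alpha\sum_{y_s}p_y .
$$
Average (9) over $y'_s$ with weights proportional to $p_{y'}$, multiply by this bound, and sum over the other outputs. Since $\sum_yp_y=1$, we get
$$
\sum_y\|g_y\|_1\|R_y^s\|_\infty\le\frac{2\gamma}{\alpha r}\,\Phi(t-h).
$$
With $\omega=2^{L+1}\gamma/(\alpha r)$, it follows that
$$
f[\tilde G]\ge f[N_t\tilde G]\ge\sum_yg_y^\top N_t\tilde G_y\ge\Phi(t)-\omega\,\Phi(t-h)-2q(2^L\gamma)^2 .
$$

If $\omega\Phi(t-h)\le h\Phi(t)$ for some $t\in\{h,2h\}$, then (8) gives $\Phi(\eta)-f[\tilde G]\le2q(2^L\gamma)^2$. Otherwise,
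$$
\Phi(\eta)-f[\tilde G]\le\Phi(2h)\le(\omega/h)^2\,\Phi(0)\le2q(\omega/h)^2 .
$$
In both cases the lemma holds with $K=2q\left(2^{L+1}/(\alpha rh)\right)^2$. ∎

### A.10 Proof of Lemma 11

We use induction on the height of $v$. At a leaf, $W_v(u)=I\succeq E_v$. Otherwise let $u=(a,b)$, with $a,b$ complete at the children $v_1,v_2$ of $v$. We first show that
$$
\Delta\big(W_v(u),\,M_{vv_1}W_{v_1}(a)\otimes M_{vv_2}W_{v_2}(b)\big)=O(\zeta/\beta).
\tag{10}
$$

The induction hypothesis, (1) and Lemma 8(b) give $\operatorname{sep}(W_v(b))=\Omega(\beta)$. Let $p(z)$ be the empirical law of $\sigma_v$ given $Z_a=z$. By Lemma 8(a), every frequent $z$ satisfies
$$
\|\varphi(z)-p(z)^\top W_v(b)\|_1=O(\epsilon A/\zeta)\le\zeta/4 .
$$
So two frequent symbols whose embeddings are more than $\zeta$ apart have $\|p(z)-p(z')\|_1>\zeta/2$. The cube $[0,1]^q$ is covered by $J$ cubes of $\ell_1$ diameter $\zeta/2$, so the cap of $J$ centers never excludes a symbol.

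Each frequent $z$ is thus within $\zeta$ of its center $z^*$ in the embedding. The lower bound on $\operatorname{sep}(W_v(b))$ then gives $\|p(z)-p(z^*)\|_1=O(\zeta/\beta)$. The remaining symbols have total mass at most $\zeta$.

Let $\bar p(z)$ be the weighted average of $p$ over the symbols compressed to the same index as $z$. Resampling $Z_a$ from its empirical law given that index changes its joint law with $\sigma_v$ by
$$
\sum_z\widehat{\Pr}(z)\|p(z)-\bar p(z)\|_1\le2\sum_z\widehat{\Pr}(z)\|p(z)-p(z^*)\|_1=O(\zeta/\beta).
$$
Hence the compressed channel has deficiency $O(\zeta/\beta)$ relative to $W_v(a)$, and likewise for $b$. By Lemma 8(a), the pair of compressed sequences has a channel within $O(\epsilon)$ of the product of these two. The mask changes it by $O(\zeta)$. Applying Lemma 8(b) to each factor proves (10).

The same bound holds at every internal vertex below $v$. Let $u_s$ be the subcluster of $u$ at $s\in\mathcal S$. Summing (10) over the fewer than $2^L$ internal vertices of depth less than $L$ gives
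$$
\Delta\big(W_v(u),\Lambda_v((W_s(u_s))_s)\big)=O(2^L\zeta/\beta)\le\gamma/2 .
$$
By induction there are channels $V_s$ with $W_s(u_s)\succeq V_s$ and $\|V_s-E_s\|\le\gamma$. Lemma 10 now gives $\Delta(W_v(u),E_v)\le\gamma/2+K\gamma^2\le\gamma$. ∎

### A.11 Proof of Theorem 6

Use the parameters (3). For large $C'$, the sample size meets the requirement of Lemma 8, and we work on its event. By Lemma 9, it suffices to show that the ideal run produces a cluster containing every leaf.

If $u$ is complete at $v$, then Lemma 11 and (1) give $\operatorname{sep}(W_v(u))\ge\beta/2$. Each singular value of $W_v(u)$ is therefore at least $\beta/(2\sqrt A)$, so $h_v(u)^2\ge(\alpha\beta^2/(4A))^q$. By (6), any two disjoint complete clusters whose top vertices are at most three edges apart have
$$
\rho\ge2\tau-O(\epsilon)\ge\tau .
$$

Let $u,u'$ be complete at two siblings, or at the two endpoints of the root edge. The pair is proper and passes test 1. It passes test 2 by (Z), applied at the top vertex of $u'$. It passes test 3 by (Q), since both $\rho(a,b)$ and $\rho(c,u')$ are at least $\tau$.

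We now show by induction that the pool after round $t$ contains a complete cluster at every vertex $v$ of height at most $t$. The pair of complete clusters at the children of $v$ is accepted, and it contains every leaf in the territory of its key. So the cluster kept for that key has the same leaves, split between its children in the same way. Its subclusters are proper, and hence it is complete at $v$.

All heights are less than $n$, so round $n$ joins the two clusters at the root edge. The final pool therefore contains a cluster on all $n$ leaves, and any such cluster has the topology of $T$.

There are $n$ rounds, each with $O(n^8)$ candidate pairs and $O(n^2)$ comparisons per pair. The values $\rho$ need only be computed to within $O(\epsilon)$. As $A$ and $1/\epsilon$ are at most $k$, the running time is polynomial in $n$ and $k$. ∎
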